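# The Minimax Regret of Proper Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret and the minimax excess risk of logistic regression with linear predictors, for every dimension $d$, norm bound $B\ge 1$ and horizon $T\le d^2e^B$. Hazan, Koren and Levy (2014) placed the regret between $\sqrt{BT}$ and $B\sqrt T$ for $d\ge2$, and between $B^{2/3}T^{1/3}$ and $B^3T^{1/3}$ for $d=1$. We close both gaps. Apart from the trivial cap at $T$, the regret is $B^{2/3}T^{1/3}$ for $d=1$ and $B\sqrt{T/\Lambda}$ for $d\ge2$, where $\Lambda=\max\{1,\,B/\sqrt d,\,\log(B\sqrt T/d)\}$. In low dimension this equals $d^{1/4}\sqrt{BT}$. Our main tool is a nested form of exponential weights. It gives an optimal small-loss bound, free of logarithms, for all nonnegative convex Lipschitz losses, smooth or not.

## 1 Introduction

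Logistic regression is one of the most widely used models for estimating class probabilities. Its usual output is a weight vector, and a learner that commits to such a vector before seeing the next example is called *proper*. Even the one-dimensional case is in common use: learning a single multiplier for the logit of a pretrained classifier is temperature scaling (Guo et al., 2017).

Two classical guarantees apply to weights of norm at most $B$ in dimension $d$. Gradient descent has regret $B\sqrt T$ after $T$ rounds (Zinkevich, 2003), and methods for exp-concave losses have regret $O(de^B\log T)$ (Hazan et al., 2007). McMahan and Streeter (2012) asked whether $\mathrm{poly}(B)\log T$ is possible. Hazan et al. (2014) showed that it is not, and found the right power of $T$ for horizons $T=O(e^B)$.

Three questions remained. The price of the **(norm)** was unknown, since the upper and lower bounds differ by a factor $\sqrt B$ for $d\ge2$ and $B^{7/3}$ for $d=1$. The role of the **(dimension)** was unknown, since neither bound changes after $d=2$. Finally, it was unknown whether the **(curvature)** of the loss helps at these horizons when $d\ge2$.

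**Our contribution** answers all three with matching bounds, online and for i.i.d. samples (Table 1). The dimension enters through its fourth root. Once that effect saturates, curvature saves the square root of a logarithm. Along the way we show that for nonnegative convex 1-Lipschitz losses whose best total is at most $L$, the minimax regret is of order $\sqrt{B\sqrt d\,L}+B\sqrt d$. Proofs are in the Supplementary Material.

| Regime | Earlier lower bound | Earlier upper bound | Minimax regret |
|---|---|---|---|
| $d=1$ | $B^{2/3}T^{1/3}$ | $B^3T^{1/3}$ | $B^{2/3}T^{1/3}$ |
| $d\ge2$, $\Lambda=B/\sqrt d$ | $\sqrt{BT}$ | $B\sqrt T$ | $d^{1/4}\sqrt{BT}$ |
| $d\ge2$, $\Lambda=\log(B\sqrt T/d)$ | $\sqrt{BT}$ | $B\sqrt T$ | $B\sqrt{T/\log(B\sqrt T/d)}$ |
| $d\ge2$, $\Lambda=1$ | $\sqrt{BT}$ | $B\sqrt T$ | $B\sqrt T$ |

*Table 1: Rates up to universal constants, each capped at $T$. The earlier bounds are those in Hazan et al. (2014), stated for $T=O(e^B)$.*

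## 2 Related Work

We divide the relevant work into three groups.

(I) *Proper logistic regression.* The closest work is Hazan et al. (2014). Our hard distributions extend theirs, which combine an anchor point with misclassified points. Faster rates hold under distributional assumptions (Bach, 2010), which we do not make. That $B\sqrt T$ is unavoidable when the dimension may grow freely with $T$ is folklore.

(II) *Improper logistic regression.* A learner that need not be linear in the current example can achieve logarithmic regret (Kakade and Ng, 2004; Foster et al., 2018; Jézéquel et al., 2020; Di Gennaro et al., 2026). Such methods do not return a weight vector, so their guarantees do not apply here.

(III) *Small-loss bounds and exponential weights.* Smooth losses admit dimension-free small-loss bounds, while merely Lipschitz losses do not (Srebro et al., 2010). The usual first-order analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006), applied on the ball, gives $\sqrt{dBT}$ up to logarithms for our problem. This is nearly tight for constant $d\ge2$, but no better than gradient descent once $d\ge B$.

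Our algorithms borrow several ideas. Bubeck et al. (2020) use Gaussian-weighted centroids of width about $B/\sqrt d$ to chase nested convex bodies. Using one learning rate per scale is the idea of chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015) and of multilevel entropic regularization (Asadi and Abbe, 2020). Our recursion has the form of the Parisi recursion for spin glasses (Panchenko, 2013). We enforce the norm constraint by a distance penalty (Cutkosky and Orabona, 2018) or by constraining the posterior mean (van der Hoeven et al., 2018). To our knowledge, the resulting small-loss bound and the characterization in Table 1 are new.

## 3 Setting and Motivating Example

Let $\phi(z)=\log(1+e^z)$ and $\mathcal W=\{w\in\mathbb R^d:\|w\|\le B\}$, with the Euclidean norm. We absorb the sign of the label into the example. In round $t$ the learner chooses $w_t\in\mathcal W$, then sees $x_t$ with $\|x_t\|\le1$ and pays $\ell_t(w_t)$, where $\ell_t(w)=\phi(w\cdot x_t)$. The minimax regret over deterministic learners is
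$$\mathsf R=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_T}\Big[\sum_{t=1}^T\ell_t(w_t)-\min_{u\in\mathcal W}\sum_{t=1}^T\ell_t(u)\Big].$$

For a distribution $P$ on the unit ball, let $L_P(w)=\mathbb E_{x\sim P}\,\phi(w\cdot x)$. The minimax excess risk is
$$\mathsf E=\inf_{\hat w}\ \sup_P\Big[\mathbb E\,L_P(\hat w)-\min_{u\in\mathcal W}L_P(u)\Big].$$
Here $\hat w$ is computed from $T$ i.i.d. examples, may be randomized, and may lie anywhere in $\mathbb R^d$.

Averaging the iterates of an online learner gives $T\mathsf E\le\mathsf R$ (Cesa-Bianchi et al., 2004). We bound $\mathsf R$ from above and $\mathsf E$ from below. Our rates therefore also hold for estimators confined to $\mathcal W$, and for online learners that randomize or leave $\mathcal W$.

**Definition 1.** Let $Q=B\sqrt T/d$ and $\Lambda=\max\{1,B/\sqrt d,\log Q\}$. Set
$$\Gamma=\begin{cases}\min\{T,\ B^{2/3}T^{1/3}\}&\text{if }d=1,\\[2pt] \min\{T,\ B\sqrt{T/\Lambda}\}&\text{if }d\ge2.\end{cases}$$

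**Theorem 1.** *For all $d\ge1$, $B\ge1$ and $1\le T\le d^2e^B$,*
$$10^{-6}\,\Gamma\ \le\ T\mathsf E\ \le\ \mathsf R\ \le\ 20\,\Gamma .$$

The following informal example explains $\Lambda$. The logistic loss is nearly linear on examples misclassified by a large margin $a$. Since $w=0$ pays only $\log2$ per round, the best predictor can afford about $T/a$ such examples. On them the learner faces a linear problem, with regret $B\sqrt{T/a}$.

The adversary wants $a$ small, but two things stand in the way. First, it hides a vector with coordinates $\pm B/\sqrt d$, and the examples must remain misclassified for either sign. This needs $a\gtrsim B/\sqrt d$. Second, the residual curvature $e^{-a}$ must be negligible, which needs $a\gtrsim\log Q$.

For instance, take $d=B\ge4$ and $B^{3/2}\le T\le e^{2\sqrt B}$. The regret is then of order $B^{3/4}\sqrt T$, polynomially far from both earlier bounds.

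## 4 Nesting Exponential Weights

In this section the losses $\ell_t:\mathbb R^d\to[0,\infty)$ are arbitrary convex 1-Lipschitz functions, revealed after each round. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^d$.

**Definition 2.** A distribution has **width** $\sigma$ if its density is proportional to $\exp(-V(w)-\|w\|^2/(2\sigma^2))$ for some convex $V:\mathbb R^d\to\mathbb R$.

With a Gaussian prior of width $\sigma$ and convex losses, every exponential-weights posterior has width $\sigma$. The usual small-loss analysis bounds the variance of a loss by its range times its mean. We can replace the range by the width.

**Lemma 2.** *Under a distribution of width $\sigma$, every nonnegative 1-Lipschitz function $h$ satisfies $\operatorname{Var}(h)\le\sqrt3\,\sigma\,\mathbb E h$.*

Taking $\sigma=B/\sqrt d$ saves a factor $\sqrt d$ in the variance. A single learning rate would still pay a logarithm for locating the comparator precisely. To avoid this, we use geometrically decreasing widths and increasing learning rates. For $\varepsilon\in(0,1]$, set
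$$K=\lceil\log_2(2T)\rceil,\qquad \sigma_k=\frac{2^{-k}B}{\sqrt d},\qquad \eta_k=\frac{\varepsilon\,2^{-k/2}}{5\sigma_k}.$$

**Definition 3.** For convex $G:\mathbb R^d\to[0,\infty)$, the **soft minimum** at level $k$ is
$$\mathsf S_kG(v)=-\frac1{\eta_k}\log\mathbb E\exp\big(-\eta_kG(v+\sigma_k\xi)\big).$$
Its posterior $\mu_k(G,v)$ has density proportional to $\exp\big(-\eta_kG(w)-\|w-v\|^2/(2\sigma_k^2)\big)$.

**Algorithm 1: Nested$(\varepsilon)$**

Start with $F_0=0$. For $t=1,\dots,T$:

- Step 1. Set $F_{t-1}^K=F_{t-1}$, and $F_{t-1}^{k-1}=\mathsf S_kF_{t-1}^k$ for $k=K,\dots,1$.
- Step 2. Define a Markov chain by $V_0=0$ and $V_k\sim\mu_k(F_{t-1}^k,V_{k-1})$. Let $\bar w_t=\mathbb EV_K$.
- Step 3. Play the projection $w_t$ of $\bar w_t$ onto $\mathcal W$.
- Step 4. Receive $\ell_t$. Set $f_t=\frac12\big(\ell_t+\operatorname{dist}(\cdot,\mathcal W)\big)$ and $F_t=F_{t-1}+f_t$.

The nesting works because a soft minimum preserves the Lipschitz constant of the *difference* of two convex functions. Lemma 2 thus applies at every level, and the errors form a geometric series.

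**Theorem 3.** *For every $u\in\mathcal W$, Nested$(\varepsilon)$ satisfies*
$$\sum_{t=1}^T\ell_t(w_t)\le(1+\varepsilon)\sum_{t=1}^T\ell_t(u)+\frac{100B\sqrt d}{\varepsilon}.$$

For the logistic loss, the best comparator has total loss at most $T\log2$. Hence we

> use Nested with $\varepsilon=10\sqrt{B\sqrt d/T}$ if this is at most $1$, and otherwise always play $0$.

In the second case the regret is at most $T\le10\,d^{1/4}\sqrt{BT}$. This gives the following.

**Corollary 4.** *For all $d$, $B$ and $T$, we have $\mathsf R\le20\,d^{1/4}\sqrt{BT}$.*

## 5 Formal Properties

**Is Theorem 3 optimal for Lipschitz losses? Yes.** Suppose the best comparator is known to have total loss at most $L$. The choice $\varepsilon=\min\{1,10\sqrt{B\sqrt d/L}\}$ gives regret at most $20\sqrt{B\sqrt d\,L}+100B\sqrt d$, whatever the horizon.

**Proposition 5.** *Let $L\ge0$ and $T\ge\max\{d,\sqrt d\,L/B\}$. For every learner there are $T$ nonnegative convex 1-Lipschitz losses with best total at most $L$ on which its expected regret is at least $\frac12\max\{\sqrt{B\sqrt d\,L},\,B\sqrt d\}$.*

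We now return to the logistic loss.

**Does curvature help before the horizon is exponential? Yes, by the root of a logarithm.** Corollary 4 no longer improves on gradient descent when $d\ge B^2$. In that range, **(curvature)** almost cancels the cost of learning on all rounds except those with loss of order $\log Q$ or more. Such rounds are rare.

**Theorem 6.** *If $\log Q\ge\max\{13,B/\sqrt d\}$, then $\mathsf R\le11B\sqrt{T/\log Q}$.*

**Can the one-dimensional lower bound be attained? Yes.** It suffices to follow the regularized leader with the exact losses and a regularizer proportional to $|w|^{3/2}$. The leader moves away from zero only on correctly classified examples. These add curvature, which slows its later movement.

**Theorem 7.** *Let $d=1$, $\lambda=4T^{1/3}B^{-4/3}$ and $\psi(w)=\frac43\lambda\sqrt B\,|w|^{3/2}$. The learner*
$$w_t=\arg\min_{|w|\le B}\Big[\psi(w)+\sum_{s<t}\ell_s(w)\Big]$$
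*has regret at most $16B^{2/3}T^{1/3}$.*

**Are these bounds tight even for i.i.d. data? Yes.** In our hard distributions the risk has a global minimizer in $\mathcal W$, so an estimator gains nothing from a larger **(norm)**. The dependence on the **(dimension)** comes from placing a pair of misclassified points along each of many directions.

**Theorem 8.** *If $B\ge1$ and $1\le T\le d^2e^B$, then $T\mathsf E\ge10^{-6}\,\Gamma$.*

**Do the pieces cover every case of Theorem 1? Yes.** Theorem 8 is the lower bound. Playing $0$ gives $\mathsf R\le T$, and Theorem 7 handles $d=1$. For $d\ge2$, use Corollary 4 if $\Lambda=B/\sqrt d$, and Theorem 6 if $\Lambda=\log Q\ge13$. In every other case $\Lambda<13$, and gradient descent gives $\mathsf R\le B\sqrt T\le4B\sqrt{T/\Lambda}$. This proves Theorem 1.

## 6 Limitations and Conclusion

We point out two limitations. First, the upper bounds hold for all horizons, but the matching lower bounds require $T\le d^2e^B$. Some restriction is necessary, because the $O(de^B\log T)$ bound eventually takes over. We do not describe that transition. Second, Nested evaluates nested Gaussian integrals, and we make no claim that it runs in polynomial time. We have not optimized the constants.

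Within this range of horizons, the worst-case cost of learning a linear logistic model is now known in all three parameters. Attaining $d^{1/4}\sqrt{BT}$ at the computational cost of a Newton step is a natural next problem.

---

# Supplementary Material

Auxiliary lemmas are labeled by letters.

**Contents.** I. Standard Facts. II. Proof of Lemma 2. III. Proof of Theorem 3. IV. Proof of Proposition 5. V. Proof of Theorem 6. VI. Proof of Theorem 7. VII. Proof of Theorem 8.

## I. Standard Facts

**(F1)** (Brascamp and Lieb, 1976.) Under a distribution of width $\sigma$, every Lipschitz function $g$ satisfies $\operatorname{Var}(g)\le\sigma^2\,\mathbb E\|\nabla g\|^2$.

**(F2)** The Gibbs variational inequality states that $-\log\mathbb E_\pi e^{-G}\le\mathbb E_{\pi'}G+\mathrm{KL}(\pi'\|\pi)$. For Lipschitz $G$ and Gaussians with $0<s\le\sigma$, it gives
$$-\frac1\eta\log\mathbb Ee^{-\eta G(v+\sigma\xi)}\le\mathbb E\,G(u+s\xi)+\frac{\|u-v\|^2}{2\eta\sigma^2}+\frac d{2\eta}\log\frac{\sigma^2}{s^2}.$$

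**(F3)** If $T\cdot\mathrm{KL}(P\|P')\le\frac12$, then any test between $P$ and $P'$ from $T$ samples has average error probability at least $\frac14$. This follows from Pinsker's inequality (Tsybakov, 2009).

## II. Proof of Lemma 2

For $r\ge0$, let $g_r=(h-r)_+$. Almost everywhere, $\|\nabla g_r\|\le\mathbf 1\{h>r\}$. By (F1),
$$\int_0^\infty\operatorname{Var}(g_r)\,dr\le\sigma^2\int_0^\infty\Pr(h>r)\,dr=\sigma^2\,\mathbb Eh.$$

Let $W,W'$ be independent draws and let $\Delta=|h(W)-h(W')|$. For $0\le a\le b$,
$$\int_0^\infty\big((b-r)_+-(a-r)_+\big)^2dr\ge\int_a^b(b-r)^2dr=\frac{(b-a)^3}3.$$
Since $\operatorname{Var}(g)=\frac12\mathbb E(g(W)-g(W'))^2$, we obtain $\mathbb E\Delta^3\le6\sigma^2\mathbb Eh$. Nonnegativity of $h$ gives $\mathbb E\Delta\le2\mathbb Eh$. By Cauchy–Schwarz,
$$\operatorname{Var}(h)=\tfrac12\mathbb E\Delta^2\le\tfrac12\sqrt{\mathbb E\Delta\cdot\mathbb E\Delta^3}\le\sqrt3\,\sigma\,\mathbb Eh.\qquad\blacksquare$$

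## III. Proof of Theorem 3

We first study one level and drop its index.

**Lemma A.** *Let $G,G':\mathbb R^d\to[0,\infty)$ be convex, and suppose $h=G'-G$ is nonnegative and 1-Lipschitz. Then:*

1. *$\mathsf SG$ and $\mathsf SG'$ are nonnegative and convex;*
2. *$\mathsf SG'-\mathsf SG$ is 1-Lipschitz;*
3. *$\mathsf SG'(v)-\mathsf SG(v)\ge e^{-\eta\sigma}\,\mathbb E_{\mu(G,v)}h\ge0$ for all $v$.*

*Proof.* Each integral below has a Gaussian factor and otherwise at most polynomial growth, so we may differentiate under the integral sign. For $W\sim\mu(G,v)$,
$$\nabla\mathsf SG(v)=\frac{v-\mathbb EW}{\eta\sigma^2},\qquad\nabla^2\mathsf SG(v)=\frac{I-\operatorname{Cov}(W)/\sigma^2}{\eta\sigma^2}.\tag{1}$$
The Hessian is positive semidefinite by (F1), and nonnegativity is immediate. The same holds for $G'$, which proves part 1.

For $s\in[0,1]$, the function $G+sh=(1-s)G+sG'$ is convex. Hence $\mu(G+sh,v)$ has width $\sigma$. Write $\mathbb E_s$ for its expectation. For Lipschitz $g$,
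$$\frac d{ds}\mathsf S(G+sh)(v)=\mathbb E_sh,\qquad\frac d{ds}\mathbb E_sg=-\eta\operatorname{Cov}_s(g,h).\tag{2}$$

Take $g(w)=e\cdot w$ for a unit vector $e$. By Cauchy–Schwarz and (F1), $|\operatorname{Cov}_s(g,h)|\le\sigma^2$. Therefore $\|\mathbb E_1W-\mathbb E_0W\|\le\eta\sigma^2$, and (1) gives $\|\nabla\mathsf SG'(v)-\nabla\mathsf SG(v)\|\le1$. This proves part 2.

Now take $g=h$. Lemma 2 gives $\frac d{ds}\mathbb E_sh\ge-2\eta\sigma\,\mathbb E_sh$, so $\mathbb E_sh\ge e^{-2\eta\sigma s}\,\mathbb E_0h$. Integrate the first identity in (2). Since $\int_0^1e^{-2\eta\sigma s}ds\ge e^{-\eta\sigma}$ by Jensen's inequality, part 3 follows. $\blacksquare$

The rest of the proof has two steps.

**Step 1: the learner's loss.** Fix $t$ and let $h^k=F_t^k-F_{t-1}^k$. The function $h^K=f_t$ is nonnegative, convex and 1-Lipschitz. By Lemma A and downward induction on $k$, all the functions $F_t^k$ are nonnegative and convex, and all the $h^k$ are nonnegative and 1-Lipschitz.

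In particular, each $F_t^k$ is Lipschitz. By (1) and (F1), the increments of the Markov chain have bounded second moments, so $\bar w_t$ is well defined.

Part 3 of Lemma A gives
$$h^{k-1}(V_{k-1})\ge e^{-\eta_k\sigma_k}\,\mathbb E[h^k(V_k)\mid V_{k-1}].$$
We have $\sum_{k\ge1}\eta_k\sigma_k=\varepsilon(1+\sqrt2)/5\le\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. Iterating and using the convexity of $f_t$,
$$f_t(\bar w_t)\le\mathbb Ef_t(V_K)\le(1+\varepsilon)\big(F_t^0(0)-F_{t-1}^0(0)\big).$$
Also $\ell_t(w_t)\le\ell_t(\bar w_t)+\operatorname{dist}(\bar w_t,\mathcal W)=2f_t(\bar w_t)$. Summing over $t$, with $F_0^0=0$, yields
$$\sum_t\ell_t(w_t)\le2(1+\varepsilon)F_T^0(0).\tag{3}$$

**Step 2: the comparator.** Fix $u\in\mathcal W$. Put $U_0=0$, and $U_k=u+\sigma_k\xi$ for $k\ge1$. For every $k\ge1$,
$$\mathbb E\|U_{k-1}-u\|^2\le d\sigma_{k-1}^2=4d\sigma_k^2.$$
Apply (F2) with $s=\sigma=\sigma_k$, and average over $v$ distributed as $U_{k-1}$. This gives
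$$\mathbb EF_T^{k-1}(U_{k-1})\le\mathbb EF_T^k(U_k)+2d/\eta_k.$$
The additive terms sum to at most $10(1+\sqrt2)B\sqrt d/\varepsilon$. Since $F_T$ is $T$-Lipschitz,
$$\mathbb EF_T(U_K)\le F_T(u)+T\sigma_K\sqrt d\le F_T(u)+B/2.$$
Consequently,
$$F_T^0(0)\le\tfrac12\sum_t\ell_t(u)+25B\sqrt d/\varepsilon.$$
Substituting in (3) and using $1+\varepsilon\le2$ on the last term proves the theorem. $\blacksquare$

## IV. Proof of Proposition 5

Let $r=B/\sqrt d$ and $N=\max\{1,\lfloor L/(B\sqrt d)\rfloor\}$, so that $dN\le T$. For each coordinate $i$, use $N$ losses $w\mapsto|w_i-r\tau_t|$, where the $\tau_t$ are independent uniform signs. Use the zero loss in the remaining rounds.

The learner's expected total loss is at least $rdN$. Let $S_i$ be the sum of the signs used for coordinate $i$. The comparator $u_i=r\operatorname{sign}(S_i)$ lies in $\mathcal W$ and has total loss $r\sum_i(N-|S_i|)$. This is zero if $N=1$, and at most $rdN\le L$ otherwise.

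Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{N/2}$, so the expected regret is at least $B\sqrt{dN/2}$. The claim follows from $N\ge\max\{1,L/(2B\sqrt d)\}$. $\blacksquare$

## V. Proof of Theorem 6

Put
$$q=\log Q,\quad A=q/2,\quad\eta=e^{-A},\quad\nu=B\sqrt{q/T},\quad\sigma^2=\nu/\eta,\quad R_0=B\sqrt{T/q}.$$
By assumption, $B/\sqrt T=B^2/(dQ)\le q^2e^{-q}$. Since $q\ge13$, it follows that $\sigma^2\le q^{5/2}e^{-q/2}\le1$.

**The learner.** In this section $F_t=\sum_{s\le t}\ell_s$. Define
$$\Psi_t(\theta)=-\frac1\eta\log\mathbb E\exp\big(-\eta[F_t(\sigma\xi)+\theta\cdot\sigma\xi]\big)-B\|\theta\|.$$
By Jensen's inequality, $\Psi_t(\theta)\le\mathbb EF_t(\sigma\xi)-B\|\theta\|$. Thus $\Psi_t$ has a maximizer $\theta_t$. Write $\Phi_t=\Psi_t(\theta_t)$, and note that $\Phi_0=0$.

Let $\rho_t$ have density proportional to
$$\exp\big(-\eta[F_{t-1}(w)+\theta_{t-1}\cdot w]-\|w\|^2/(2\sigma^2)\big).$$
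It has width $\sigma$. The learner plays its mean $w_t$, which is the gradient of the first term of $\Psi_{t-1}$ at $\theta_{t-1}$. If $\|w_t\|>B$, moving $\theta$ in the direction $w_t$ would increase $\Psi_{t-1}$. Hence $w_t\in\mathcal W$.

Evaluating $\Psi_t$ at $\theta_{t-1}$ gives
$$\ell_t(w_t)\le\Phi_t-\Phi_{t-1}+\delta_t,\qquad\delta_t:=\ell_t(w_t)+\frac1\eta\log\mathbb E_{\rho_t}e^{-\eta\ell_t}.\tag{4}$$

**Lemma B.** $\delta_t\le(\nu/A)\,(1+\ell_t(w_t))$.

*Proof.* Let $Z=W\cdot x_t$ for $W\sim\rho_t$, and let $\bar z=\mathbb EZ$.

*Case 1: $\bar z>A/2$.* Tilting $\rho_t$ by $e^{-s\ell_t}$ with $s\ge0$ preserves its width. By (F1), the second derivative of $s\mapsto\log\mathbb Ee^{-s\ell_t}$ is at most $\sigma^2$. Together with $\ell_t(w_t)\le\mathbb E\ell_t$, this gives $\delta_t\le\eta\sigma^2/2=\nu/2$. The claim follows because $\ell_t(w_t)\ge\bar z>A/2$.

*Case 2: $\bar z\le A/2$.* Let $H(z)=\exp(-\eta(\phi(z)-\phi(\bar z)))$. Since $\phi''(z)=e^{-z}\phi'(z)^2$,
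$$H''(z)=\eta H(z)\,\phi'(z)^2\,(\eta-e^{-z})\le\eta^2\,\mathbf 1\{z>A\}.$$
Taylor's formula at $\bar z$ gives $\mathbb EH(Z)\le1+\frac{\eta^2}2\mathbb EY^2$, where $Y=(Z-A)_+$. Hence $\delta_t\le\frac\eta2\mathbb EY^2$.

Let $\pi_0=\Pr(Z>A)$. By (F1) and Chebyshev's inequality, $\pi_0\le4/A^2$. We also have $\operatorname{Var}(Y)\le\sigma^2\pi_0$ by (F1), and $(\mathbb EY)^2\le\pi_0\mathbb EY^2$ by Cauchy–Schwarz. Since $A\ge6.5$,
$$\mathbb EY^2\le\frac{\sigma^2\pi_0}{1-\pi_0}\le\frac{4\sigma^2}{A^2-4}\le\frac{\sigma^2}A.$$
So $\delta_t\le\nu/(2A)$. $\blacksquare$

Let $u$ minimize $F_T$ on $\mathcal W$. Apply (F2) with $v=0$ and $s^2=\sigma^2/(1+\nu T/d)$. We use three facts: $\theta_T\cdot u\le B\|\theta_T\|$, $\phi''\le\frac14$, and $Ts^2\le d/\eta$. They give
$$\Phi_T\le F_T(u)+\frac{B^2}{2\nu}+\frac d\eta\Big(\frac18+\frac12\log(1+Q\sqrt q)\Big).$$
The middle term equals $R_0/2$. The last term is at most $B\sqrt T\,q\,e^{-q/2}\le R_0$.

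Let $R$ be the regret, and assume $R\ge0$. Sum (4), and use Lemma B and $F_T(u)\le T$:
$$R\le\tfrac32R_0+\frac\nu A(2T+R).$$
Here $\nu/A=2R_0/T$. Also $\nu/A\le\frac12$, because $\nu=\eta\sigma^2\le1$. Hence $R\le\frac{11}2R_0+\frac12R$, that is, $R\le11R_0$. $\blacksquare$

## VI. Proof of Theorem 7

The be-the-leader lemma (Kalai and Vempala, 2005) bounds the regret by $\psi(B)+\sum_t(\ell_t(w_t)-\ell_t(w_{t+1}))$. The losses are 1-Lipschitz, so the regret is at most
$$\tfrac43\lambda B^2+\sum_{t=1}^T|w_{t+1}-w_t|.\tag{5}$$

We bound the movement by adding the losses continuously. For $s\in[0,T]$, let $F_s=\int_0^s\ell_{\lceil r\rceil}\,dr$, and let $v(s)$ be the unique root of $\psi'+F_s'$ on $\mathbb R$. The path $v$ is continuous, $v(0)=0$, and $w_{t+1}$ is $v(t)$ clipped to $[-B,B]$.

The derivative $\ell_t'$ has the sign of $x_t$. During round $t$, the path is therefore constant if $x_t=0$, and otherwise strictly monotone in the direction of $-x_t$. At non-integer $s$ with $v(s)\ne0$, the implicit function theorem gives
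$$|\dot v(s)|=\frac{g(s)}{\psi''(v(s))+F_s''(v(s))},\qquad g(s):=|\ell_{\lceil s\rceil}'(v(s))|.\tag{6}$$

The clipped path starts at zero, so its total movement is at most twice its movement away from zero. Movement away from zero occurs only on the sets
$$J_j=\{s:\ 2^{-j-1}B<|v(s)|\le2^{-j}B,\ \ v(s)\,x_{\lceil s\rceil}<0\},\qquad j\ge0.$$

The function $\phi''$ is even and decreases on $[0,\infty)$. For $z\ge0$,
$$\phi''(2z)=(e^z+e^{-z})^{-2}\ge(e^z+1)^{-2}=\phi'(-z)^2.$$
If $r,s\in J_j$, then $|v(s)|\le2|v(r)|$. Taking $z=|x_{\lceil r\rceil}v(r)|$ shows that $\ell_{\lceil r\rceil}''(v(s))\ge g(r)^2$.

Define $G_j(s)=\int_{J_j\cap[0,s]}g(r)\,dr$. For $s\in J_j$, Cauchy–Schwarz now gives $F_s''(v(s))\ge G_j(s)^2/T$. Moreover, $\psi''(v(s))=\lambda\sqrt{B/|v(s)|}\ge\lambda2^{j/2}$. By (6),
$$\int_{J_j}|\dot v(s)|\,ds\le\int_0^\infty\frac{dy}{\lambda2^{j/2}+y^2/T}=\frac\pi2\,2^{-j/4}\sqrt{T/\lambda}.$$

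Summing over $j$ and doubling, the total movement is at most
$$\frac{\pi}{1-2^{-1/4}}\sqrt{T/\lambda}\le20\sqrt{T/\lambda}.$$
With our choice of $\lambda$, the bound (5) is at most $(\frac{16}3+10)B^{2/3}T^{1/3}$. $\blacksquare$

## VII. Proof of Theorem 8

Let $D(z,y)=\phi(z)-\phi(y)-\phi'(y)(z-y)\ge0$. If $\nabla L_P(u)=0$, then $u$ minimizes $L_P$ on $\mathbb R^d$, and
$$L_P(w)-L_P(u)=\mathbb E_{x\sim P}\,D(w\cdot x,u\cdot x).\tag{7}$$
As in Bach (2010), the inequality $|\phi'''|\le\phi''$ gives $\phi''(y+h)\ge e^{-|h|}\phi''(y)$. Integrating twice,
$$D(y+h,y)\ge\phi''(y)\big(e^{-|h|}+|h|-1\big)\ge\tfrac13\phi''(y)\min\{h^2,|h|\}.\tag{8}$$
We also use $\phi''(y)\ge e^{-|y|}/4$ for all $y$, and $\phi''(y)\ge\frac15$ for $|y|\le\frac45$.

### VII.1 A family of hard distributions

**Lemma C.** *Let $B\ge1$, let $k$ be an integer with $1\le k\le d-1$, and let $m\ge0$ and $s,p>0$. Put $a=m+s$ and $\zeta=e^{-m}\min\{s,1\}$. Suppose that*

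- *(i) $a\le16B/25$ and $s\le9B/(25\sqrt k)$;*
- *(ii) $9p(1+a)\le1$;*
- *(iii) $Tp\zeta^2\le k/8$.*

*Then $\mathsf E\ge ps\zeta/192$.*

*Proof.* Let $e_0,\dots,e_k$ be orthonormal. For $\tau\in\{\pm1\}^k$, define
$$x_\circ=-\frac{e_0}B,\qquad x_i^\pm=\frac{5a}{4B}e_0\pm\frac35e_i,\qquad u_\tau=\frac{4B}5e_0+\frac{5s}3\sum_{i=1}^k\tau_ie_i.$$
By (i) and $B\ge1$, the points lie in the unit ball and $u_\tau\in\mathcal W$. Their inner products with $u_\tau$ are
$$u_\tau\cdot x_\circ=-\tfrac45,\qquad u_\tau\cdot x_i^{-\tau_i}=m,\qquad u_\tau\cdot x_i^{\tau_i}=m+2s.$$

Assign the masses
$$P_\tau(x_i^\pm)=\frac p{k\,\phi'(u_\tau\cdot x_i^\pm)}\in\Big[\frac pk,\frac{2p}k\Big],\qquad P_\tau(x_\circ)=\frac{5pa}{2\phi'(-4/5)}\in[8pa,9pa].$$
They sum to at most $1$ by (ii). Put the remaining mass at the origin. The points $x_i^\pm$ together contribute $\frac{5pa}{2B}e_0$ to $\nabla L_{P_\tau}(u_\tau)$, and $x_\circ$ contributes the opposite. So (7) applies.

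For $w\in\mathbb R^d$, let $M(w,\tau)$ be the number of $i\in\{1,\dots,k\}$ with $\tau_i\,w\cdot e_i\le0$. We claim that
$$L_{P_\tau}(w)-L_{P_\tau}(u_\tau)\ge\frac{ps\zeta}{48}\cdot\frac{M(w,\tau)}k.\tag{9}$$
Let $\bar a=\frac{5a}{4B}\,w\cdot e_0$.

*Case 1: $\bar a\ge a-s/2$.* Every index counted by $M$ satisfies $w\cdot x_i^{-\tau_i}\ge\bar a\ge m+s/2$. By (8), this point contributes to (7) at least
$$\frac pk\cdot\frac{e^{-m}}4\cdot\frac{s\min\{s,1\}}{12}=\frac{ps\zeta}{48k}.$$

*Case 2: $\bar a<a-s/2$.* Now $w\cdot x_\circ=-\frac{4\bar a}{5a}>-\frac45+\frac{2s}{5a}$. By (8), the point $x_\circ$ contributes at least
$$8pa\cdot\frac1{15}\Big(\frac{2s}{5a}\Big)^2\ge\frac{ps^2}{12a}\ge\frac{ps\zeta}{12}.$$
The last step uses $s/(m+s)\ge\min\{s,1\}/(1+m)\ge\zeta$. Since $M\le k$, this proves (9).

We finish with Assouad's argument. Flipping one sign of $\tau$ exchanges the two masses
$$p_1=\frac pk(1+e^{-m}),\qquad p_2=\frac pk(1+e^{-m-2s}),$$
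and changes nothing else. The KL divergence between the two distributions is
$$(p_1-p_2)\log\frac{p_1}{p_2}\le\frac{(p_1-p_2)^2}{p_2}\le\frac{4p\zeta^2}k\le\frac1{2T},$$
by (iii). For uniform $\tau$, (F3) therefore gives $\mathbb EM(\hat w,\tau)\ge k/4$ for every estimator. Combining this with (9) proves the lemma. $\blacksquare$

### VII.2 The case $d\ge2$

**Suppose $Q\le23$.** Take
$$m=0,\quad p=\frac1{18},\quad k=\min\{d-1,\lceil B\sqrt T\rceil\},\quad s=\min\Big\{1,\frac B{8\sqrt k},\sqrt{\frac kT}\Big\}.$$
Then $\zeta=a=s$, and (i)–(iii) hold. Since $d-1\ge d/2$, we have $B\sqrt T/46\le k\le2B\sqrt T$. Hence $s^2\ge\min\{1,B/(128\sqrt T)\}$. Lemma C gives
$$\mathsf E\ge\frac{\min\{1,B/\sqrt T\}}{18\cdot192\cdot128}\ge10^{-6}\,\frac\Gamma T.$$

**Suppose $Q>23$.** Take
$$k=d-1,\quad s=\frac B{8\sqrt d},\quad p=\frac1{27\Lambda},\quad\zeta=\min\Big\{1,\sqrt{\frac{d\Lambda}T}\Big\},\quad m=\log\frac{\min\{s,1\}}\zeta.$$
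Note that $\sqrt{d/T}=8s/Q$.

We first check that $m\ge0$. This is clear if $s\ge1$. If $s<1$, then $\Lambda\le\max\{8,\log Q\}<Q^2/64$, so $\sqrt{d\Lambda/T}<s$.

Next, $m\le\log(Q/8)$. Indeed, $m=0$ if $\zeta=1$, and otherwise $e^m\le s\sqrt{T/d}=Q/8$. The assumption on $T$ gives $Q\le Be^{B/2}$. Using $\log y\le y/e$, we get
$$a=m+s\le B\Big(\frac12+\frac1{8e}+\frac1{8\sqrt2}\Big)<\frac{16B}{25}.$$
The bound on $s$ in (i) is immediate, so (i) holds. Condition (ii) follows from $1+m+s\le3\Lambda$. Condition (iii) follows from $Tp\zeta^2\le d/27\le k/8$.

It remains to evaluate $ps\zeta$.

- If $T\ge d\Lambda$, then $ps\zeta=B/(216\sqrt{T\Lambda})$.
- If $T<d\Lambda$, then $\zeta=1$, so $s\ge1$. Also $Q=(B/\sqrt d)\sqrt{T/d}<\Lambda^{3/2}$, so $\log Q<\Lambda$. This forces $\Lambda=B/\sqrt d=8s$, and $ps\zeta=1/216$.

In both cases Lemma C gives $T\mathsf E\ge\Gamma/(216\cdot192)$.

### VII.3 The case $d=1$

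This rate is due to Hazan et al. (2014). We include a version of their argument that covers our range of parameters and unconstrained estimators.

Let $\theta=\frac12\min\{1/B,(B^2T)^{-1/3}\}$. For $u\in\{B/2,B\}$, let $P_u$ put mass $\frac14$ at $x=-\theta$, mass
$$p_u=\frac\theta4\,\phi'(-\theta u)(1+e^{-u})\in\Big[\frac\theta{12},\frac\theta4\Big]$$
at $x=1$, and the remaining mass, which is at least $\frac12$, at $0$. Then $L_{P_u}'(u)=0$.

Since $\phi''\le\frac14$ and $\phi'(-\theta u)\le\frac12$,
$$\Delta:=|p_{B/2}-p_B|\le\frac\theta8\big(\theta B+e^{-B/2}\big).$$
Bounding the KL divergence by the $\chi^2$ divergence and using $T\le e^B$,
$$T\cdot\mathrm{KL}(P_{B/2}\|P_B)\le T\Delta^2\Big(\frac{12}\theta+2\Big)\le\frac{13}{32}\big(T\theta^3B^2+\theta Te^{-B}\big)\le\frac{13}{32}\cdot\frac58<\frac12.$$

By (F3), for $u$ uniform on $\{B/2,B\}$, every estimator has $|\hat w-u|\ge B/4$ with probability at least $\frac14$. On that event, (8) shows that the point $-\theta$ contributes at least $\frac14\cdot\frac1{15}(\theta B/4)^2$ to (7). Therefore
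$$\mathsf E\ge\frac{\theta^2B^2}{3840}=\frac{\min\{1,(B/T)^{2/3}\}}{15360}\ge10^{-6}\,\frac\Gamma T.$$
This completes the proof of Theorem 8. $\blacksquare$
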